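# A randomized Ising formulation of graph isomorphism with a nearly linear number of spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We write graph isomorphism on $N$ vertices as an Ising model with $\mathrm{O}(N\log^3N)$ spins, in place of the usual $N^2$. The Hamiltonian has bounded couplings and contains random magnetic fields. Every isomorphism is encoded by a state of zero energy. For any given pair of graphs, with probability at least $1-1/N$, all states which do not encode an isomorphism have energy at least 1. The reason is that $\mathrm{O}(\log^2N)$ random matrix-vector products test all $N!$ relabelings simultaneously.

If the isomorphism must be read from the spins by a rule independent of the graphs, the number of spins is optimal up to a factor $\mathrm{O}(\log^2N)$. A deterministic Hamiltonian in which the two graphs enter through separate terms, as they do in ours, needs $(\frac12-\mathrm{o}(1))N^2$ spins to decide isomorphism by the sign of its ground state energy.

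## 1. Introduction

### 1.1. Graph Isomorphism as an Ising Model

An adiabatic quantum optimizer searches for the ground state of a function

$$H(s)=\text{const}-\sum_{i<j}J_{ij}s_is_j-\sum_ih_is_i \tag{1}$$

of spins $s_i=\pm1$. Equivalently, $H$ is a quadratic polynomial in the bits $(1+s_i)/2$. The number of spins needed to put a problem in this form limits the instances which fit on a device.

Lucas [1] gave such Hamiltonians for a long list of problems, ending with graph isomorphism. Let $G_1$ and $G_2$ be simple undirected graphs on $\{1,\ldots,N\}$, with adjacency matrices $A_1$ and $A_2$. To a permutation $\pi$ we associate the permutation matrix $P$ with $P_{\pi(u),u}=1$. Then $\pi$ is an isomorphism when

$$PA_1=A_2P. \tag{2}$$

The Hamiltonian of [1] has one bit for each entry of $P$, and so uses $N^2$ spins.

Later formulations [2] also use $N^2$ spins. One can delete the bits which would match vertices of different degrees [3], but this saves nothing on regular graphs. Gaitan and Clark [4] use $N\lceil\log N\rceil$ spins, with many-body interactions not allowed in (1). Recently Friedl, Gegő, Kabódi and Nemkin [5] encoded a permutation with $\mathrm{O}(N\log^2N)$ spins and two-body interactions, using sorting and switching networks. They treat graph problems by sending each edge through such a network. This is economical for sparse graphs, but for dense graphs it again takes at least of order $N^2$ spins. We know of no earlier two-body formulation with $\mathrm{o}(N^2)$ spins for arbitrary graphs.

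### 1.2. Random Tests of Matrix Equations

The expensive step is checking the $N^2$ equations in (2). Freivalds [6] observed that a matrix equation can be checked by multiplying both sides by a few random vectors. Modulo 2, a discrepancy of rank $r$ escapes $k$ random vectors with probability $2^{-rk}$.

In an Ising model, however, the random vectors are written into $H$ first, and the ground state then picks whichever permutation passes the test. The test must therefore reject all wrong permutations at once. A union bound over permutations asks for $k\approx N\log N$, which is useless. Sorting the permutations by rank does not repair this, since exponentially many discrepancies can have bounded rank. For example, any two relabelings of a complete bipartite graph differ by a matrix of rank at most 4.

The closest earlier results concern recovering a matrix from a known finite family $\mathcal F$.

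- Amsel et al. [7] shrink a list of candidates repeatedly, using about $\sqrt{\log|\mathcal F|}$ adaptively chosen matrix-vector products. They show that this is essentially optimal for general families. For the relabelings of a graph it gives about $\sqrt N$ products.
- Montealegre, Perez-Salazar, Rapaport and Todinca [8] recover a graph in a small hereditary class from $\mathrm{O}(\log N)$ bits per vertex. Like us, they use the fact that few graphs can be induced on a small set of vertices. Their test uses an independent random vector for each row, so it is not a matrix-vector product, and low rank causes it no difficulty.
- For a *random* graph, two matrix-vector products already give a canonical labeling with high probability [9].

### 1.3. The Goal of This Paper

We show that a polylogarithmic number of random vectors is enough for every graph. Logarithms are to base 2, and $\mathbb F_2$ is the field of integers modulo 2.

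**Theorem 1.** *Let $C$ be a symmetric $n\times n$ matrix over $\mathbb F_2$, with $n\ge2$. Put $\ell=\lceil\log n\rceil$ and $k=8\ell^2+13\ell$, and let $R$ be a uniformly random $n\times k$ matrix over $\mathbb F_2$. With probability at least $1-2/n$, every permutation matrix $Q$ with $QCQ^{\mathsf T}R=CR$ satisfies $QCQ^{\mathsf T}=C$.*

This leads to our main construction.

**Theorem 2.** *For each $N\ge2$ there is a set of $\mathrm{O}(N\log^3N)$ spins, and a fixed rule assigning a permutation $\pi(s)$ to each state $s$, with the following property. From $G_1$, $G_2$ and a string of random bits, one can compute in polynomial time an Ising Hamiltonian $H\ge0$, with all $|J_{ij}|$ and $|h_i|$ bounded by an absolute constant, such that:*

1. *For every choice of the random bits, each isomorphism from $G_1$ to $G_2$ equals $\pi(s)$ for some state with $H(s)=0$.*
2. *For each pair of graphs, with probability at least $1-1/N$, every state with $H(s)<1$ has $\pi(s)$ an isomorphism.*

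The randomness need never produce a wrong answer. Positive ground state energy proves that the graphs are not isomorphic. A zero energy state yields, in polynomial time, a permutation which we can check directly. In the rare event that this check fails, we draw new random bits.

The same spin count holds for the problem of finding an automorphism without fixed points, which is NP-complete [10]. Two elementary lower bounds limit further improvement.

**Theorem 3.** *Consider a formulation of graph isomorphism on $N\ge7$ vertices with $m$ spins.*

1. *Suppose that states are decoded to permutations by a rule which may depend on random bits, but not on the graphs. If, for every isomorphic pair, some ground state decodes to an isomorphism with probability at least $1/2$, then $m\ge\log N!-1$.*
2. *Suppose that the formulation is deterministic, has the form $H(s)=H_1(s;G_1)+H_2(s;G_2)$, and has ground state energy $\le0$ exactly when the graphs are isomorphic. Then $m\ge\binom N2-\log N!$.*

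Thus the optimal number of spins for randomized formulations with a fixed decoding rule is $N^{1+\mathrm{o}(1)}$. Our Hamiltonian has the form in part 2 once its random bits are fixed, so for large $N$ no single choice of those bits works for all graphs. The Hamiltonian of [1] does not have this form, and we do not claim a quadratic lower bound for all deterministic formulations.

### 1.4. What Does This Mean for Hardware?

Besides the number of spins, [1] singles out connectivity and the separation of energy scales as obstacles to experiments.

When both graphs have edge density near $1/2$, the Hamiltonian of [1] has of order $N^4$ nonzero couplings. Embedding it as a minor in any hardware graph of bounded degree then takes $\Omega(N^4)$ qubits. The interaction graph of any $m$ spins is a minor of a chimera graph with $\mathrm{O}(m^2)$ qubits [11], so ours takes $\mathrm{O}(N^2\log^6N)$.

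Before embedding, the penalty for a wrong answer in Theorem 2 is a constant fraction of the largest coupling. Some of the couplings are of order $1/N$, however, so we need more precision than [1]. Our constants are also large: as they stand, the spin count exceeds $N^2$ until $N$ is in the millions. Finally, we make no claim about the running time of an adiabatic algorithm. Graph isomorphism can be solved classically in quasipolynomial time [12], a fact which our construction does not use.

## 2. Testing Every Permutation at Once

In this section we prove Theorem 1. All matrices are over $\mathbb F_2$. Let $\Omega$ be the set of relabelings of $C$. For each $X\in\Omega$, fix a permutation $\sigma_X$ with

$$X_{uv}=C_{\sigma_X(u),\sigma_X(v)}. \tag{3}$$

Note that $|\Omega|\le n!\le2^{\ell n}$. We will repeatedly use that, for a fixed matrix $D$ and a uniformly random matrix $R$ with $a$ columns,

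$$\Pr[DR=0]=2^{-a\,\mathrm{rank}\,D}. \tag{4}$$

The idea is to hide a random member $X$ of $\Omega$ and reveal $XR$ a few columns at a time. A short list of candidates for $X$ quickly yields a matrix close to $X$ in rank. Such a matrix in turn yields a much shorter list. We prove two lemmas which make this precise, and then iterate.

### 2.1. Relabelings Close to a Known Matrix

There may be exponentially many relabelings within rank $\rho$ of a known matrix. The first lemma says that, after $\mathrm{O}(\log n)$ products, only about $2\rho\log n$ further bits are needed to identify one of them.

**Lemma 1.** *Fix $Z\in\Omega$ and an integer $\rho\ge1$. To each $n\times4\ell$ matrix $R$ one can assign a subset of $\Omega$, whose members we call decodable, such that:*

1. *If $X\in\Omega$ has $\mathrm{rank}(X-Z)\le\rho$, and $R$ is uniformly random, then $X$ is decodable with probability at least $1-2^{-2\ell}$.*
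2. *For every $R$, at most $n^{2\rho}+1$ decodable matrices share any one value of $XR$.*

*Proof.* We declare $Z$ decodable, and all $X$ with $\mathrm{rank}(X-Z)>\rho$ not decodable. For any other $X$, write $\sigma=\sigma_X$ and $E=X-Z$. Choose, independently of $R$, a set $I$ of indices whose rows form a basis for the row space of $E$. Then $1\le|I|\le\rho$.

Write $E_{I*}$ for these rows, $E_{*I}$ for the corresponding columns, and $E_{II}$ for the square submatrix on $I$. There is a unique matrix $\Lambda$ with $E=\Lambda E_{I*}$. Restricting to the columns in $I$ gives $E_{*I}=\Lambda E_{II}$. Since $E$ is symmetric, $E_{*I}=E_{I*}^{\mathsf T}$ has rank $|I|$. Hence $E_{II}$ is invertible, and we have the standard factorization

$$\Lambda=E_{*I}E_{II}^{-1},\qquad E=\Lambda E_{II}\Lambda^{\mathsf T}. \tag{5}$$

Call $\{(i,\sigma(i)):i\in I\}$ the *tag* of $X$. A tag can be listed as a sequence of $\rho$ pairs, with repetitions allowed, so there are at most $n^{2\rho}$ tags. By (3), the tag determines $E_{II}$. It therefore also determines the row vectors

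$$\lambda(v,w)=\big(C_{w,\sigma(i)}-Z_{v,i}\big)_{i\in I}\;E_{II}^{-1},\qquad 1\le v,w\le n. \tag{6}$$

By (3) and (5), row $v$ of $\Lambda$ is $\Lambda_v=\lambda(v,\sigma(v))$. So, given the tag, each row of $\Lambda$ lies in a known list of at most $n$ vectors, however large $\rho$ is.

Declare $X$ decodable if

$$\big(\lambda(v,w)-\Lambda_v\big)E_{I*}R\ne0\quad\text{whenever }\lambda(v,w)\ne\Lambda_v. \tag{7}$$

The rows of $E_{I*}$ are independent, so in (7) a fixed nonzero row vector multiplies $R$. By (4), each of the at most $n^2$ conditions fails with probability $2^{-4\ell}$. Since $n\le2^\ell$, this proves part 1.

Now suppose that $X\ne Z$ is decodable, and that we know its tag and $XR$. We then know $ER=XR-ZR$, and in particular its rows $E_{I*}R$. The vector $\Lambda_v$ solves

$$\lambda\,(E_{I*}R)=(ER)_v, \tag{8}$$

and by (7) it is the only solution in the list $\{\lambda(v,w)\}_w$. We thus recover $\Lambda$, then $E$ from (5), and then $X$. For each value of $XR$ there is therefore at most one decodable matrix per tag, together with possibly $Z$. This proves part 2. ∎

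### 2.2. Halving the Uncertainty

The second lemma says that $\mathrm{O}(\log n)$ products roughly halve the *logarithm* of the number of candidates.

**Lemma 2.** *Let $S\subseteq\Omega$ be nonempty, with $|S|\le2^{\ell t}$ for some real $t>0$. Let $X$ be uniform in $S$, and let $R$ be an independent, uniformly random $n\times8\ell$ matrix. With probability at least $1-3\cdot2^{-2\ell}$,*

$$\big|\{X'\in S:X'R=XR\}\big|\le2^{\ell(t/2+5)}. \tag{9}$$

*Proof.* Split $R$ into blocks $R'$ and $R''$ of $4\ell$ columns each, and put $\rho=\lceil t/4\rceil$. Let $S'=\{X'\in S:X'R'=XR'\}$, and let $Z$ be the first member of $S'$ in some fixed ordering of $\Omega$. We apply Lemma 1 with $Z$, $\rho$ and $R''$. There are three bad events.

The first is that $\mathrm{rank}(X-Z)>\rho$. This requires some $X'\in S$ with $\mathrm{rank}(X-X')\ge\rho+1$ and $(X-X')R'=0$. By (4) and a union bound over $X'$, its probability is at most

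$$2^{\ell t}\,2^{-4\ell(\rho+1)}\le2^{-4\ell}. \tag{10}$$

For the other two events, condition on $R'$ and $XR'$. This fixes $S'$ and $Z$. The matrix $X$ is now uniform in $S'$, and $R''$ is still uniform and independent of $X$.

The second bad event is that $\mathrm{rank}(X-Z)\le\rho$ but $X$ is not decodable. By part 1 of Lemma 1, its probability is at most $2^{-2\ell}$.

Now also fix $R''$, and divide $S'$ into classes according to the value of $X'R''$. The set in (9) is the class of $X$. The third bad event is that $X$ is decodable and its class has more than $2^{\ell(2\rho+3)}$ members. By part 2 of Lemma 1, the fraction of decodable matrices in any class this large is at most

$$\frac{n^{2\rho}+1}{2^{\ell(2\rho+3)}}\le2\cdot2^{-3\ell}\le2^{-2\ell}. \tag{11}$$

As $X$ is uniform in $S'$, this also bounds the probability of the third event.

If none of the three events occurs, $X$ is decodable and its class has at most $2^{\ell(2\rho+3)}$ members. Finally, $2\rho+3\le t/2+5$. ∎

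### 2.3. Automorphisms

We now prove Theorem 1. Choose $X$ uniformly in $\Omega$, independently of $R$. Divide $R$ into $\ell$ blocks of $8\ell$ columns, followed by one block of $13\ell$ columns. Let $S_j$ consist of the members of $\Omega$ whose products with the first $j$ blocks agree with those of $X$. Conditional on these blocks and their products with $X$, the matrix $X$ is uniform in $S_j$, and the remaining blocks are uniform and independent of it. We may therefore apply Lemma 2 to each of the first $\ell$ blocks in turn.

Starting from $t_0=n$, the recursion $t_{j+1}=t_j/2+5$ gives

$$t_\ell=10+(n-10)2^{-\ell}\le11. \tag{12}$$

So $|S_\ell|\le2^{11\ell}$, except with probability $3\ell\,2^{-2\ell}$. By (4), each member of $S_\ell$ other than $X$ agrees with $X$ on the last block with probability at most $2^{-13\ell}$. Altogether,

$$\Pr\big[X'R=XR\text{ for some }X'\in\Omega,\ X'\ne X\big]\le(3\ell+1)2^{-2\ell}\le\frac2n, \tag{13}$$

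where we used $3\ell+1\le2^{\ell+1}$.

It remains to pass from a random $X$ to $C$ itself. If $X=QCQ^{\mathsf T}$, then $X'R=XR$ is equivalent to

$$(Q^{\mathsf T}X'Q)(Q^{\mathsf T}R)=C(Q^{\mathsf T}R). \tag{14}$$

Conjugation by $Q$ permutes $\Omega$, and $Q^{\mathsf T}R$ is uniformly distributed. Hence the event in (13) has the same probability for every fixed $X\in\Omega$. In particular the bound holds for $X=C$, which is Theorem 1. ∎

Some growth of $k$ with $n$ is necessary. Let $C$ be the adjacency matrix of a perfect matching, and suppose $4^k<n/2$. For any $R$, there are two edges $(uu')$ and $(vv')$ with equal rows $R_u=R_v$ and $R_{u'}=R_{v'}$. Replacing them by $(uv')$ and $(vu')$ changes the matching but not its product with $R$.

### 2.4. Isomorphisms

From now on $k=\mathrm{O}(\log^2N)$ is the number in Theorem 1 for $n=2N$.

**Lemma 3.** *Fix $G_1$ and $G_2$, and let $R_1,R_2$ be independent, uniformly random $N\times k$ matrices. With probability at least $1-1/N$, every permutation matrix $P$ satisfying*

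$$(PA_1-A_2P)R_1=0,\qquad(PA_1-A_2P)P^{\mathsf T}R_2=0 \tag{15}$$

*over $\mathbb F_2$ describes an isomorphism.*

*Proof.* Set

$$C=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\qquad R=\begin{pmatrix}R_1\\R_2\end{pmatrix},\qquad Q=\begin{pmatrix}0&P^{\mathsf T}\\P&0\end{pmatrix}. \tag{16}$$

The matrix $QCQ^{\mathsf T}$ is block diagonal, with blocks $P^{\mathsf T}A_2P$ and $PA_1P^{\mathsf T}$. So (15) says exactly that $QCQ^{\mathsf T}R=CR$. On the event of Theorem 1 this forces $PA_1P^{\mathsf T}=A_2$, for all such $P$ simultaneously. Both sides have entries 0 and 1, so equality modulo 2 is ordinary equality. ∎

## 3. Constraints

To impose (15) we need two kinds of penalty. One permutes many vectors in the same way, and the other multiplies a vector by an adjacency matrix. Arithmetic inside a Hamiltonian is always over the real numbers.

### 3.1. Permutations

Suppose we have $w$ input vectors and $w$ output vectors, each of $N$ bits. We want the outputs to be the inputs, all rearranged by one common permutation. We use switching networks, as in [5].

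A switch acts on two wires, and either exchanges their contents or leaves them alone. For every $N$ there is an explicit network of $\mathrm{O}(N\log N)$ switches on $N$ wires which realizes every permutation under some setting of the switches [13, 14]. Take $w$ copies of this network, and place a bit on each wire segment of each copy.

Consider one switch, with inputs $a,b$ and outputs $a',b'$. Give it a control bit $e$ and ancilla bits $f,g$. Rosenberg's polynomial [15]

$$\Phi(e,a,f)=ea-2ef-2af+3f \tag{17}$$

vanishes when $f=ea$, and is a positive integer otherwise. Therefore

$$H_{\rm sw}=\Phi(e,a,f)+\Phi(e,b,g)+(a'-a+f-g)^2+(b'-b+g-f)^2 \tag{18}$$

vanishes exactly when $f=ea$, $g=eb$, and $(a',b')$ equals $(a,b)$ for $e=0$ or $(b,a)$ for $e=1$. Writing $e_{\alpha,j}$ for the control bit of switch $\alpha$ in copy $j$, we take

$$H_A=\sum_\alpha\sum_{j=1}^wH_{\rm sw}^{(\alpha,j)}+\sum_\alpha\sum_{j=1}^{w-1}(e_{\alpha,j}-e_{\alpha,j+1})^2. \tag{19}$$

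Define $\pi(s)$ to be the permutation realized by the control bits of the first copy. The energy $H_A$ is a nonnegative integer, and if it vanishes, every copy rearranges its input by $\pi(s)$. Conversely, any inputs and any permutation extend to a state with $H_A=0$.

Each bit occurs in a bounded number of terms, so the couplings and fields are bounded. This constraint takes $\mathrm{O}(wN\log N)$ spins.

### 3.2. Parity Checks

Next we want to impose $y=Ax$ modulo 2, where $x$ and $y$ are vectors of $N$ bits. The logarithmic encoding of integers in [1] suggests the penalty

$$\sum_u\Big(y_u+\sum_vA_{uv}x_v-2\sum_j2^jq_{u,j}\Big)^2. \tag{20}$$

This uses $\mathrm{O}(N\log N)$ spins, but has couplings of order $N^2$, while a violation may cost only 1. We remove this ratio in two steps. An error-correcting code makes every violation cost of order $N$, and a choice of signs shrinks the sums to order $\sqrt N$. We use two published facts.

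- *Justesen* [16]. There are an integer $c\ge2$ and a real $\gamma>0$ with the following property. For each $N$ one can construct in polynomial time a $cN\times N$ matrix $\Gamma$ over $\mathbb F_2$ which maps every nonzero vector to a vector with at least $\gamma N$ ones. (Deleting columns and adding zero rows adjusts Justesen's codes to these sizes.)
- *Spencer* [17]. Given $r$ subsets of a set with at most $r$ points, one can give the points signs $\pm1$ so that the sum over each subset has absolute value at most $6\sqrt r$.

**Lemma 4.** *For any $N\times N$ matrix $A$ over $\mathbb F_2$, one can construct in polynomial time an Ising Hamiltonian $K_A(x,y)\ge0$, with $\mathrm{O}(N\log N)$ ancillas and with couplings and fields bounded by an absolute constant, such that the following holds. If $y=Ax$, then $K_A=0$ for some state of the ancillas. If $y\ne Ax$, then $K_A\ge1$ for every state of the ancillas.*

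*Proof.* Write $z=(x,y)$. Let $M$ be the $cN\times2N$ matrix with $Mz=\Gamma(Ax+y)$ over $\mathbb F_2$, and regard its entries as the integers 0 and 1. Let $L$ be the least integer with $2^L-1\ge3\sqrt{cN}$. Introduce ancilla bits $p_v,p'_v$ for $1\le v\le2N$, and $q_{i,j},q'_{i,j}$ for $1\le i\le cN$ and $0\le j<L$. Put

$$\omega_v=p_v-p'_v,\qquad\tau_i=\sum_{j=0}^{L-1}2^j(q_{i,j}-q'_{i,j}). \tag{21}$$

Each $\tau_i$ can be any integer of absolute value at most $2^L-1$. The energy is

$$K_A=\sum_{v=1}^{2N}(z_v-p_v-p'_v)^2+\frac1{\gamma N}\sum_{i=1}^{cN}\Big(\sum_vM_{iv}\omega_v-2\tau_i\Big)^2. \tag{22}$$

Suppose $y\ne Ax$. If the first sum is nonzero, it is at least 1. Otherwise $\omega\equiv z$ modulo 2. Then at least $\gamma N$ of the integers $\sum_vM_{iv}\omega_v$ are odd, and the second term is at least 1.

Suppose $y=Ax$. Keeping the first sum zero, we may choose either sign $\omega_v=\pm1$ wherever $z_v=1$, and we have $\omega_v=0$ elsewhere. Apply Spencer's theorem to the points with $z_v=1$ and the $cN$ subsets given by the rows of $M$. It gives signs with $|\sum_vM_{iv}\omega_v|\le6\sqrt{cN}$ for every $i$. All of these sums are even, so they can be cancelled by the $2\tau_i$, and $K_A=0$.

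It remains to bound the coefficients. The first sum has bounded couplings and fields. In spin variables, $\omega_v$ and $\tau_i$ are linear forms with no constant term, so the second term produces no fields. Two spins belonging to the $\omega$'s meet in at most $cN$ squares, each of which contributes $\mathrm{O}(1/N)$ to their coupling. A spin belonging to $\tau_i$ occurs in just one square, so its couplings are $\mathrm{O}(4^L/N)=\mathrm{O}(1)$.

The number of ancillas is $4N+2cNL=\mathrm{O}(N\log N)$. ∎

## 4. Isomorphism Problems

### 4.1. Graph Isomorphism

We can now prove Theorem 2. Place two $N\times2k$ arrays of bits $x,y$ on the vertices of $G_1$, and two such arrays $x',y'$ on the vertices of $G_2$. The Hamiltonian is

$$H=H_A+H_B+H_C. \tag{23}$$

The first term is (19) with $w=4k$. Its inputs are the columns of $x$ and $y$, and its outputs are the corresponding columns of $x'$ and $y'$. It enforces $x'=Px$ and $y'=Py$, where $P$ is the matrix of $\pi(s)$.

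The second term is the only one which depends on the graphs. With $x_j$ denoting column $j$ of $x$, and with separate ancillas in each summand,

$$H_B=\sum_{j=1}^{2k}K_{A_1}(x_j,y_j)+\sum_{j=1}^{2k}K_{A_2}(x'_j,y'_j). \tag{24}$$

The third term is the only one which depends on the random bits. With $R_1$ and $R_2$ as in Lemma 3,

$$H_C=\sum_{u=1}^N\sum_{j=1}^k\Big[\big(x_{u,j}-(R_1)_{uj}\big)^2+\big(x'_{u,k+j}-(R_2)_{uj}\big)^2\Big]. \tag{25}$$

Up to a constant, $H_C$ is a random magnetic field $\pm\frac12$ on $2Nk$ spins. It pins the first half of $x$ to $R_1$, and the second half of $x'$ to $R_2$.

Suppose that $\pi$ is an isomorphism. Set the switches to realize $\pi$, and choose, over $\mathbb F_2$,

$$x=(R_1,\;P^{\mathsf T}R_2),\qquad y=A_1x,\qquad x'=Px,\qquad y'=Py. \tag{26}$$

By (2), $y'=PA_1x=A_2x'$. The remaining bits can thus be chosen so that $H=0$. This proves part 1.

Conversely, suppose that $H(s)<1$. The terms $H_A$ and $H_C$ are nonnegative integers, so both vanish. By Lemma 4, $y=A_1x$ and $y'=A_2x'$. Hence (26) holds with $P$ the matrix of $\pi(s)$, and

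$$PA_1x=Py=y'=A_2x'=A_2Px. \tag{27}$$

The two halves of (27) are the two equations (15). Lemma 3 now proves part 2.

The couplings and fields are bounded, by Section 3: each bit of $x,y,x',y'$ enters one parity check and at most one pinning term, and the ancillas of different constraints are distinct. There are $4k$ copies of the network and $4k$ parity checks, each with $\mathrm{O}(N\log N)$ spins. The total is $\mathrm{O}(N\log^3N)$. ∎

Using $t$ independent pairs $(R_1,R_2)$, all routed by the same permutation, lowers the failure probability to $N^{-t}$. This takes $\mathrm{O}(tN\log^3N)$ spins.

### 4.2. Automorphisms without Fixed Points

Does a graph $G$ have an automorphism $\pi$ with $\pi(v)\ne v$ for every $v$? This problem is NP-complete [10]. Because (23) retains *every* isomorphism at zero energy, we can solve it by adding a constraint.

Take $G_1=G_2=G$. Add $d=\lceil\log N\rceil$ further copies of the network to (19), and use terms like those in (25) to pin their inputs at vertex $u$ to the binary name of $u$. The outputs at $v$ then spell the name of $\pi^{-1}(v)$. Let $a_{v,j}$ be 1 if output bit $j$ at $v$ agrees with bit $j$ of the name of $v$, and 0 otherwise. This is either a bit of the model or one minus a bit. With $f_{v,1}=a_{v,1}$ and new bits $f_{v,2},\ldots,f_{v,d}$, add

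$$H_D=\sum_v\Big[f_{v,d}+\sum_{j=2}^d\Phi(f_{v,j-1},a_{v,j},f_{v,j})\Big]. \tag{28}$$

This is a nonnegative integer. It can vanish exactly when $\prod_ja_{v,j}=0$ for all $v$, that is, when $\pi$ has no fixed point. Both parts of Theorem 2 therefore hold with "isomorphism" replaced by "automorphism without fixed points". The couplings and fields remain bounded, and the spin count is still $\mathrm{O}(N\log^3N)$.

## 5. Lower Bounds

We now prove the two parts of Theorem 3. Neither argument uses that the interactions are two-body.

### 5.1. Formulations with a Fixed Decoding Rule

Let $G_1$ be the tree formed by attaching paths of lengths $1$, $2$ and $N-4$ to a common vertex. For $N\ge7$ these lengths are distinct, so $G_1$ has no nontrivial automorphism. If $G_2$ is its relabeling by $\pi$, then $\pi$ is the only isomorphism from $G_1$ to $G_2$.

Each of the $N!$ permutations must therefore lie in the image of the decoding rule with probability at least $1/2$. The expected size of this image is then at least $N!/2$, while its size never exceeds $2^m$. Thus $m\ge\log N!-1$. ∎

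### 5.2. Deterministic Formulations with Separate Terms

Here we use the fooling set argument of communication complexity [18]. Choose one graph from each isomorphism class. For each chosen $G$, there is a state $s_G$ with $H_1(s_G;G)+H_2(s_G;G)\le0$. Suppose two different chosen graphs $G,G'$ had the same state $s$. Adding their inequalities and regrouping gives

$$\big[H_1(s;G)+H_2(s;G')\big]+\big[H_1(s;G')+H_2(s;G)\big]\le0. \tag{29}$$

Both brackets are positive, because $G$ and $G'$ are not isomorphic. This is a contradiction, so the states $s_G$ are distinct. There are at least $2^{\binom N2}/N!$ isomorphism classes, and therefore $m\ge\binom N2-\log N!$. ∎

## 6. Conclusions

The $N^2$ spins in the standard formulation of graph isomorphism look unavoidable, since a proposed isomorphism must respect of order $N^2$ pairs of vertices. With random magnetic fields, $\mathrm{O}(N\log^3N)$ spins suffice for any given pair of graphs, however dense or symmetric. With a fixed decoding rule, the exponent of $N$ cannot be lowered further.

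A factor of $\log^2N$ separates our upper and lower bounds. One logarithm comes from the switching network. The other comes from the $\log n$ rounds of halving in Section 2.3, and would disappear if Theorem 1 held with $k=\mathrm{O}(\log n)$. We do not know whether it does. It also remains open whether a deterministic polynomial time construction, with couplings that depend jointly on the two graphs, can reach a nearly linear number of spins.

Our proof uses symmetry in an essential way at (14), where a statement about a typical relabeling becomes a statement about the given graph. For subgraph isomorphism or Hamiltonian cycles, the matrices to be distinguished are no longer relabelings of a single matrix, and the argument does not apply.
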